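# Exact Aggregation and One-Round Predictive Control of Battery Networks: A Tight $N^6$ Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how long the messages of a hierarchical battery scheduling algorithm must be if it is to reach the centralized optimum without iterating. The batteries are lossless and have time-invariant limits, and the central entity sees only the sum of the messages. We show that, over a horizon of $N$ steps, every such network is exactly equivalent to $O(N^6)$ virtual batteries from a fixed catalogue. One round of messages of this length therefore solves the centralized problem, however many batteries there are. The exponent cannot be improved: for $\mathcal I$ batteries and large $N$, every exact one-round protocol with continuous messages has length $\Omega(\min\{\mathcal I,N^6\})$, even if only the first control move is required. If all batteries share one ratio of charging limit to discharging limit, the optimal exponent is $2$ for a rational ratio and $4$ for an irrational one.**

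***Index Terms*—Distributed Optimization, Model Predictive Control, Aggregate Flexibility, Communication Complexity**

## I. Introduction

Coordinating many residential batteries leads to an optimization problem that grows with the network. Hierarchical algorithms avoid this growth by leaving the constraints with the residences and giving a central entity only aggregate information.

Braun, Grüne, Kellett, Weller, and Worthmann [1] proposed such an algorithm for flattening the demand of a neighborhood by model predictive control (MPC). In every iteration each residence sends $N$ numbers, where $N$ is the prediction horizon, and the reply of the central entity depends only on the sums of these messages. The iterates reach the centralized optimal value in the limit. This raises the question of whether longer messages, still independent of the size of the network, could make the iteration unnecessary.

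The question is tied to the aggregate set of the network, that is, the Minkowski sum of the individual feasible sets. For devices that only charge or only discharge, this set has short exact descriptions that add across devices [2], [3], [4]. For batteries that do both, compact inner approximations are available [5], [6]. Mukhi, Loho, and Abate [7] gave an exact description by about $2^{N+1}$ inequalities and left open whether it can be simplified for such devices.

In this paper we settle the order of growth for the battery model of [1], which is lossless and has time-invariant limits. The answer depends on the set $R$ of admissible ratios of charging limit to discharging limit, through the exponent

$$\kappa=\begin{cases}2 & \text{if } R=\{\rho\},\ \rho \text{ rational},\\ 4 & \text{if } R=\{\rho\},\ \rho \text{ irrational},\\ 6 & \text{if } R \text{ contains an open interval.}\end{cases}\tag{1}$$

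For large $N$, an exact representation of $\mathcal I$ batteries takes $\Theta(\min\{\mathcal I,N^\kappa\})$ virtual batteries in the worst case. For $\mathcal I\ge N$, the shortest exact one-round protocol with continuous, summed messages has length of the same order. Until the network has about $N^\kappa$ batteries, such a protocol can thus save only a constant factor over collecting every battery's parameters. Beyond that size, the required length stops growing.

Section II introduces the model. Section III constructs the catalogue and the one-round algorithm. Section IV proves the lower bounds, including one for publicly known loads, and compares the results with earlier work. Section V applies the construction to the batteries of the case study in [1], and Section VI concludes.

## II. The Battery Network

Following [1], Residential Energy System (RES) $i\in\{1,\dots,\mathcal I\}$ has a net load $w_i\in\mathbb R^N$ and a battery governed by

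$$x_i(j+1)=x_i(j)+Tu_i(j),\qquad 0\le x_i(j)\le C_i,\qquad \underline u_i\le u_i(j)\le\overline u_i,$$

where $C_i>0$ and $\underline u_i<0<\overline u_i$. We describe a battery by

$$\xi=(a,b,p,q):=\big(x(0)/T,\ (C-x(0))/T,\ \overline u,\ -\underline u\big).$$

Its feasible inputs form the polytope

$$U(\xi)=\Big\{u\in\mathbb R^N:\ -q\le u(j)\le p,\ \ -a\le\sum_{k=0}^{j}u(k)\le b,\ \ 0\le j<N\Big\}.$$

A *virtual* battery is any $\xi\in\mathbb R_{\ge0}^4$. Note that $U(t\xi)=tU(\xi)$ for $t\ge0$. For $S\subset\{0,\dots,N-1\}$ we write $u(S)=\sum_{j\in S}u(j)$ and $f_\xi(S)=\max_{u\in U(\xi)}u(S)$.

Let $W=\sum_iw_i$ and $d(j)=\frac1N\sum_kW(k)-W(j)$. The centralized MPC problem of [1] is

$$\min_{u_i\in U(\xi_i)}\ \frac1{\mathcal I^2}\Big\|d-\sum_{i=1}^{\mathcal I}u_i\Big\|^2.\tag{2}$$

Every vector $d$ with zero sum arises from some loads. The optimal aggregate input $y^\sharp=\sum_iu_i^\sharp$ is the projection of $d$ onto the *aggregate set* $Z=\sum_iU(\xi_i)$.

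A network is of *class $R$* if $p_i/q_i\in R$ for all $i$. Throughout, $R\subset(0,\infty)$ is of one of the three kinds in (1), and constants may depend on $R$.

**Definition II.1.** *A one-round protocol of length $m$ consists of continuous maps $(\xi_i,w_i)\mapsto\varphi_i(\xi_i,w_i)\in\mathbb R^m$ and of arbitrary rules that determine $u_i(0)$ from $(\xi_i,w_i)$ and $\sum_k\varphi_k(\xi_k,w_k)$. It has error at most $\tau$ if, for every network of class $R$, all loads, and every $i$, some minimizer of (2) satisfies $|u_i(0)-u_i^\sharp(0)|\le\tau$. It is exact if this holds with $\tau=0$.*

The definition restricts neither computation nor the broadcast, and it asks only for the move that MPC implements. The algorithm below does more: it broadcasts $N$ numbers and returns a complete minimizer.

## III. Centralized MPC with One Round of Communication

### A. A Catalogue of Virtual Batteries

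In general, $U(\xi)+U(\xi')$ is smaller than $U(\xi+\xi')$. The next lemma shows that equality can fail only across the zero sets of the linear forms

$$\alpha p-\beta q-e,\qquad \alpha,\beta\in\{0,\dots,N\},\quad e\in\{0,\ b,\ -a,\ a+b,\ -a-b\}.\tag{3}$$

It is an instance of the classical decomposition of a parametric linear program by optimal bases [8], [9].

**Lemma III.1.** *Let $\Gamma\subset\mathbb R^4_{\ge0}$ be a convex cone on which none of the forms (3) takes both a positive and a negative value. Then $U(\xi+\xi')=U(\xi)+U(\xi')$ for all $\xi,\xi'\in\Gamma$.*

*Proof:* It suffices to show that, for each $c\in\mathbb R^N$, the support function $\max_{u\in U(\xi)}c^Tu$ is linear in $\xi\in\Gamma$.

Use the variables $X_j=u(0)+\dots+u(j-1)$, with $X_0=0$. Each constraint bounds a difference along an edge of a multigraph on $\{0,\dots,N\}$. The power limits belong to edges $\{j-1,j\}$, and the energy limits belong to edges $\{0,j\}$.

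Fix $\xi^\circ$ in the relative interior of $\Gamma$ and an optimal basis at $\xi^\circ$. This is a set of $N$ linearly independent active constraints whose outer normals have $c$ as a nonnegative combination. Their edges form a spanning tree. Keeping these constraints active defines a point $u(\xi)$ that depends linearly on $\xi$.

The opposite bound on a tree edge has slack $p+q\ge0$ or $a+b\ge0$. Any other constraint closes a cycle with the tree. Such a cycle consists of consecutive power edges and one or two energy edges. Summing around it shows that the slack is, up to sign, one of the forms (3).

This slack is nonnegative at $\xi^\circ$. If it is positive there, it is nonnegative on $\Gamma$ by assumption. If it is zero there, it vanishes on $\Gamma$, since it does not change sign and $\xi^\circ$ is relatively interior. Thus $u(\xi)$ is feasible for every $\xi\in\Gamma$, and the same normals certify its optimality. ■

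**Theorem III.2.** *There are virtual batteries $\xi^1,\dots,\xi^K$, with $K=O(N^\kappa)$, and continuous weights $\gamma_k\ge0$ such that every battery with $p/q\in R$ satisfies*

$$U(\xi)=\sum_{k=1}^K\gamma_k(\xi)\,U(\xi^k).\tag{4}$$

*At most four weights are nonzero for each $\xi$. In particular, every network of class $R$ has*

$$Z=\sum_{k=1}^K\mu_kU(\xi^k),\qquad \mu_k=\sum_{i=1}^{\mathcal I}\gamma_k(\xi_i).$$

*Proof:* If $\kappa=6$, consider the cone $\mathbb R_{\ge0}^4$, of dimension $D=4$. Otherwise consider its section $p=\rho q$, of dimension $D=3$. The forms (3) include the four coordinates up to sign. They define $H$ distinct hyperplanes in the span of the cone, and these divide the cone into pointed polyhedral cones. Every extreme ray lies on a line cut out by $D-1$ of the hyperplanes, so there are at most $H^{D-1}$ rays.

We always have $H\le5(N+1)^2$. If $\rho=r/s$ with integers $r,s$, then $\alpha p-\beta q=(\alpha r-\beta s)q/s$ on the section, and so $H=O(N)$. In each case there are $O(N^\kappa)$ rays.

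Choose a generator $\xi^k$ of each ray, and triangulate the subdivision without adding rays. Let $\gamma_k(\xi)$ be the coordinates of $\xi$ in a simplicial cone containing it. These functions are continuous, and Lemma III.1 gives (4). ■

### B. The One-Round Algorithm

Let $P_k$ be the Euclidean projection onto $U(\xi^k)$.

---

**Algorithm 1** One-Round Optimization

**Phase 1 (RES $i$):** Transmit $w_i$ and $(\gamma_k(\xi_i))_{k=1}^K$.

**Phase 2 (Central Entity):** Receive the sums $W$ and $\mu$.

- Compute the projection $y^\sharp$ of $d$ onto $\sum_k\mu_kU(\xi^k)$.
- Find and broadcast $\lambda\in\mathbb R^N$ with $\sum_k\mu_kP_k(\lambda)=y^\sharp$.

**Phase 3 (RES $i$):** Set $u_i=\sum_k\gamma_k(\xi_i)P_k(\lambda)$.

---

**Theorem III.3.** *For every network of class $R$, Algorithm 1 is well defined and returns a minimizer of (2). Phase 2 requires two convex quadratic programs with $O(NK)$ variables and constraints, independently of $\mathcal I$.*

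*Proof:* By Theorem III.2, the projection in Phase 2 is the optimal aggregate input. Using only the indices with $\mu_k>0$, consider

$$\min\ \tfrac12\sum_k\mu_k\|v_k\|^2\quad\text{s.t.}\quad\sum_k\mu_kv_k=y^\sharp,\quad v_k\in U(\xi^k).$$

This program is feasible and has polyhedral constraints, so the equality has a Lagrange multiplier $\lambda$. The optimal $v_k$ minimizes $\frac12\|v\|^2-\lambda^Tv$ over $U(\xi^k)$, and hence equals $P_k(\lambda)$. By (4) we have $u_i\in U(\xi_i)$, and $\sum_iu_i=\sum_k\mu_kP_k(\lambda)=y^\sharp$. ■

**Remark III.4.** *Alternatively, each RES can write $\xi_i$ into four coordinates reserved for it, and the actual batteries serve as the catalogue. Exact protocols of length $N+\min\{4\mathcal I,K\}$ therefore exist.*

## IV. Lower Bounds

The count in Theorem III.2 treats every intersection of hyperplanes as a new degree of freedom. We show that this loses only a constant factor. We construct price signals to which a battery responds by an explicit first move, and then networks in which $\Omega(N^\kappa)$ such responses can be varied independently.

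### A. A Family of Price Signals

Let $\rho$ be the element of $R$ if $\kappa<6$, and an interior point of $R$ if $\kappa=6$. For $R=(0,\infty)$ take $\rho=1$. Set $M=N/(10+13/\rho)$ and

$$(L_1,\dots,L_8)=M\,\big(1,\ 3/\rho,\ 2,\ 2/\rho,\ 3,\ 1/\rho,\ 4,\ 7/\rho\big),$$

so that $\sum_kL_k=N$. We fix a sufficiently small $\delta>0$, then a sufficiently small $\varepsilon\in(0,\delta)$, and then a sufficiently large $N_0$. All three depend only on $R$. From now on, $N\ge N_0$.

A *pattern* is a vector $\ell\in\mathbb N^8$ with $\sum_k\ell_k=N-1$ and $|\ell_k-L_k|\le\varepsilon N$ for $k\le7$. It divides the steps $1,\dots,N-1$ into eight consecutive runs of lengths $\ell_1,\dots,\ell_8$. Let $S_\ell$ be the union of the even runs. Let $c_\ell\in\mathbb R^N$ equal $0$ at step $0$, a constant $c_+>0$ on the even runs, and a constant $-c_-<0$ on the odd runs, chosen so that its entries sum to zero.

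Write $E=a+b$. Let $\Omega$ be the set of batteries with

$$q=1,\qquad p\in R,\qquad |p-\rho|\le\delta,\qquad |b-2M|\le\delta N,\qquad |E-6M|\le\delta N.$$

We use $(b,E,p)$ as coordinates on $\Omega$. For a pattern $\ell$, define

$$b_\ell(p)=p\ell_2-\ell_1-1,\qquad E_\ell(p)=\ell_3+\ell_5+\ell_7-p(\ell_4+\ell_6),$$

$$y_1=b-b_\ell(p)-1,\qquad y_2=y_1+\ell_3-p\ell_4,\qquad y_3=y_1+E_\ell(p)-E,$$

and

$$\psi_\ell=\max\{-1,\ \min\{p,y_1,y_2,y_3\}\}.\tag{5}$$

**Lemma IV.1.** *Let $\ell$ be a pattern and $\xi\in\Omega$. Every maximizer of $c_\ell^Tu$ over $U(\xi)$ has $u(0)=\psi_\ell(\xi)$. Moreover,*

$$f_\xi(S_\ell\cup\{0\})-f_\xi(S_\ell)=\psi_\ell(\xi).$$

*Proof:* Fix $u(0)=v\in[-1,p]$. Every such value is feasible. Let $G_k$ be the sum of $u$ over the even runs up to run $k$, and let $H_k$ be the sum of $-u$ over the odd runs up to run $k$. With $G_0=H_{-1}=0$, feasibility implies

$$\begin{aligned}G_k&\le\min\{G_{k-2}+p\ell_k,\ H_{k-1}+b-v\}&&(k\text{ even}),\\ H_k&\le\min\{H_{k-2}+\ell_k,\ G_{k-1}+a+v\}&&(k\text{ odd}).\end{aligned}$$

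The right-hand sides are nondecreasing in the earlier sums. Charging as fast as possible in even runs, and discharging as fast as possible in odd runs, gives equality throughout. This input therefore maximizes all the sums simultaneously.

The table evaluates the recursion. Its last column gives the two arguments of each minimum, in units of $M$, at the nominal values $\ell=L$, $p=\rho$, $a=4M$, $b=2M$, $v=0$.

| Sum | Value | Nominal arguments |
|---|---|---|
| $H_1$ | $\ell_1$ | $1,\ 4$ |
| $G_2$ | $\min\{p\ell_2,\ H_1+b-v\}$ | $3,\ 3$ |
| $H_3$ | $\ell_1+\ell_3$ | $3,\ 7$ |
| $G_4$ | $\min\{G_2+p\ell_4,\ H_3+b-v\}$ | $5,\ 5$ |
| $H_5$ | $\ell_1+\ell_3+\ell_5$ | $6,\ 9$ |
| $G_6$ | $G_4+p\ell_6$ | $6,\ 8$ |
| $H_7$ | $\min\{H_5+\ell_7,\ G_6+a+v\}$ | $10,\ 10$ |
| $G_8$ | $H_7+b-v$ | $13,\ 12$ |

Every argument is within $O(\delta N)$ of its nominal value, and hence within less than $M/2$. This justifies the five rows in which the minimum has been resolved. With $y=\min\{y_1,y_2,y_3\}$, substitution gives

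$$H_7=a+p(\ell_2+\ell_4+\ell_6)+\min\{v,y\}.$$

For given $v$, the largest value of $c_\ell^Tu$ is

$$c_+G_8+c_-H_7=c_+(b-v)+(c_++c_-)H_7.$$

Its slope in $v$ is $c_->0$ for $v<y$ and $-c_+<0$ for $v>y$. Its unique maximizer in $[-1,p]$ is therefore (5).

Finally, $f_\xi(S_\ell)=\max_vG_8$ is attained at $v=-1$, and $f_\xi(S_\ell\cup\{0\})=\max_v(v+G_8)$ is attained at $v=p$. Their difference is $\min\{p,y\}-\min\{-1,y\}-1=\psi_\ell$. ■

### B. Test Networks

Each function $\psi_\ell$ has a corner whose position encodes the pattern. A small finite difference detects this corner and annihilates the other functions.

**Lemma IV.2.** *There are a set $\mathcal L$ of $\Omega(N^\kappa)$ patterns, a number $0<\Delta\le\min\{1,\rho\}$, batteries $\xi_{\ell,k}\in\Omega$, and coefficients $\sigma_{\ell,k}\in[-2,2]$ such that, for all $\ell,\ell'\in\mathcal L$,*

$$\sum_{k=1}^{12}\sigma_{\ell,k}\,\psi_{\ell'}(\xi_{\ell,k})=\begin{cases}\Delta&\text{if }\ell'=\ell,\\0&\text{otherwise.}\end{cases}\tag{6}$$

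*If $\kappa=6$, one can take $\Delta=1/(5N)$.*

*Proof:* **Step 1: the patterns.** Fix $\ell_5=\lfloor L_5\rfloor$, and let $\mathcal L$ consist of all patterns with the following further properties.

- If $\kappa=6$, then $\ell_1$ is even and $\gcd(\ell_3,\ell_4)=1$. Put $p_\ell=\ell_3/\ell_4$.
- If $\kappa=4$, then $\ell_1$ is even, $\ell_3=\lceil L_3\rceil$, and $\ell_4=\lfloor L_4\rfloor$. Put $p_\ell=\rho$.
- If $\kappa=2$, then $\ell_1$ is a multiple of $\lceil\rho\rceil+2$, $\ell_3=\lceil L_3\rceil$, and $\ell_k=\lfloor L_k\rfloor$ for $k=2,4,6$. Put $p_\ell=\rho$.

By Möbius inversion, the number of available coprime pairs is $\frac6{\pi^2}(2\varepsilon N)^2+O(N\log N)$. Thus $|\mathcal L|=\Omega(N^\kappa)$ in each case.

We claim that, whenever $p_\ell=p_{\ell'}=p$,

$$\begin{gathered}\big(b_\ell(p),E_\ell(p)\big)=\big(b_{\ell'}(p),E_{\ell'}(p)\big)\ \Longrightarrow\ \ell=\ell',\\ b_\ell(p)\ne b_{\ell'}(p)+1+p.\end{gathered}\tag{7}$$

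For $\kappa=2$, the pair determines $\ell_1$ and $\ell_7$, and distinct values of $b_\ell$ are more than $1+\rho$ apart.

For $\kappa\ge4$, the two patterns share $\ell_3,\ell_4,\ell_5$. If $n$ is an integer with $|n|\le2\varepsilon N+1$, then $pn$ is an integer only for $n=0$, because $p$ is irrational or has denominator $\ell_4>2\varepsilon N+1$. Hence $b_\ell$ determines $(\ell_1,\ell_2)$, and $E_\ell$ determines $(\ell_6,\ell_7)$. Equality in the second line of (7) would make $p(\ell_2'+1-\ell_2)$ equal to the odd integer $\ell_1'-\ell_1-1$, which is impossible.

**Step 2: isolating a half-strip.** Let $\chi_{\ell'}(b,E)$ be the indicator function of

$$b_{\ell'}(p)<b<b_{\ell'}(p)+1+p,\qquad E<E_{\ell'}(p),\qquad\text{where }p=p_{\ell'}.$$

For the pattern $\ell'$, these conditions say that $-1<y_1<\min\{p,y_3\}$. Fix $\ell\in\mathcal L$ and consider the four points

$$(b,E)=\big(b_\ell(p_\ell)\pm2\eta,\ E_\ell(p_\ell)\pm\eta\big).\tag{8}$$

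We choose $\eta>0$ and a difference operator $\mathcal D$ such that, at these points,

$$\mathcal D\psi_{\ell'}=\begin{cases}\Delta\,\chi_{\ell'}&\text{if }p_{\ell'}=p_\ell,\\0&\text{otherwise.}\end{cases}\tag{9}$$

Suppose first that $\kappa=6$. Put $\alpha=\ell_4$, $\eta=1/(4\alpha)$, $h=1/(5\alpha N)$, and

$$\mathcal D\psi(b,E)=2\psi(b,E,p_\ell)-\psi(b,E,p_\ell+h)-\psi(b,E,p_\ell-h).$$

Consider the five entries of (5) for the pattern $\ell'$, at a point (8) with $p=p_\ell$. After multiplication by $\alpha$, the entries $-1$ and $p$ are distinct integers, $y_1$ and $y_2$ lie in $\mathbb Z+\frac12$, and $y_3$ lies in $\mathbb Z\pm\frac14$. Any two entries therefore differ by at least $\eta$, except that $y_1=y_2$ when $p_{\ell'}=p_\ell$.

Each difference of two entries is affine in $p$, with slope at most $N$ in absolute value. Since $Nh<\eta$, only the exceptional pair can change order on $[p_\ell-h,p_\ell+h]$. So $\psi_{\ell'}$ is affine on this interval unless $p_{\ell'}=p_\ell$ and $\chi_{\ell'}=1$. In that case $\psi_{\ell'}=y_1+\min\{0,\ell_3-p\alpha\}$, and $\mathcal D\psi_{\ell'}=\alpha h=1/(5N)$. This proves (9).

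Suppose now that $\kappa<6$. Then $y_2\ge y_1$, so $y_2$ can be dropped from (5). For all sufficiently small $\eta$, the four remaining entries are distinct at the points (8), for all $\ell,\ell'\in\mathcal L$. Put

$$\mathcal D\psi(b,E)=\psi(b+\Delta,E+\Delta,\rho)-\psi(b,E,\rho).$$

This shift adds $\Delta$ to $y_1$ and leaves $y_3$ unchanged. Hence (9) holds once $\Delta$ is sufficiently small relative to $\eta$.

**Step 3: isolating the corner.** Sum (9) over the points (8), with sign $+$ at the offsets $(2\eta,-\eta)$ and $(-2\eta,\eta)$, and sign $-$ at the other two.

Let $p_{\ell'}=p_\ell=p$. The function $\chi_{\ell'}$ is the product of an indicator in $b$ and an indicator in $E$. Within the rectangle spanned by (8), these can jump only at $b_\ell(p)$ and $E_\ell(p)$. For $\kappa=6$ this holds because all jumps lie in $\mathbb Z/\alpha$, and for $\kappa<6$ it holds for small $\eta$. Writing $[\cdot]$ for the indicator of a statement, the signed sum is

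$$\Delta\,\big([b_{\ell'}=b_\ell]-[b_{\ell'}+1+p=b_\ell]\big)\,[E_{\ell'}=E_\ell].$$

By (7), this equals $\Delta[\ell'=\ell]$. If $p_{\ell'}\ne p_\ell$, the sum is zero.

We have used at most twelve evaluations, with coefficients $\pm1$ or $\pm2$, and can pad with zero coefficients. All evaluation points satisfy $|p-\rho|=O(\varepsilon)$ and $|b-2M|+|E-6M|=O(\varepsilon N)$, so they lie in $\Omega$. ■

For $\mathcal I\ge20$, set

$$J=\min\big\{|\mathcal L|,\ \lfloor(\mathcal I-8)/12\rfloor\big\}=\Omega(\min\{\mathcal I,N^\kappa\}),$$

and retain $J$ patterns of $\mathcal L$. For $s\in[-1,1]^J$, the *test network* consists of the $12J$ batteries

$$(3+s_\ell\sigma_{\ell,k})\,\xi_{\ell,k},$$

together with as many copies of a fixed battery in $\Omega$ as are needed to reach a prescribed size. It is of class $R$, and its discharging limits lie in $[1,5]$. Let $Z(s)$ be its aggregate set.

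A sum of feasible inputs maximizes a linear function over $Z(s)$ only if every summand is a maximizer over its own set. Lemma IV.1 and (6) therefore give constants $z_\ell$, independent of $s$, such that

$$y(0)=z_\ell+\Delta s_\ell\quad\text{for every maximizer }y\text{ of }c_\ell^Ty\text{ over }Z(s).\tag{10}$$

In particular, $Z(s)$ determines $s$.

### C. Optimality of the Catalogue and of Algorithm 1

**Theorem IV.3.** *For $N\ge N_0$ and $\mathcal I\ge20$, some network of class $R$ with $\mathcal I$ batteries has an aggregate set that is neither*

1. *a sum of fewer than $J/4$ sets $U(\xi)$ with $\xi\in\mathbb R_{\ge0}^4$, nor*
2. *a coordinate projection of a polyhedron whose inequalities have fewer than $J$ nonzero coefficients, right-hand sides included.*

*Proof:* Fix a format, that is, a number of batteries in the first case, or a matrix size and sparsity pattern in the second. Its descriptions are parametrized by a vector $\pi\in\mathbb R^n$ with $n<J$.

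By the Tarski–Seidenberg theorem, the set of pairs $(\pi,s)$ for which $\pi$ describes $Z(s)$ is semialgebraic. By (10), it is the graph of a partial map $\pi\mapsto s$. A semialgebraic map does not increase dimension [10, Sec. 2.8], so its image is a null set in $[-1,1]^J$. There are countably many formats, and hence almost every $s$ has the stated property. ■

We now come to the main lower bound. It matches Remark III.4 up to a constant factor whenever $\mathcal I\ge N$.

**Theorem IV.4.** *Let $N\ge N_0$ and $\mathcal I\ge20$. Every one-round protocol for networks of class $R$ with error $\tau<\Delta$, and in particular every exact one, has length*

$$m\ge J=\Omega(\min\{\mathcal I,N^\kappa\}).$$

*This holds even if all discharging limits lie in $[1,5]$. For $\kappa=6$, we have $\Delta=1/(5N)$.*

*Proof:* Suppose that $m<J$. Let RESs $2,\dots,\mathcal I$ form the test network, with zero loads. The sum $\Phi(s)\in\mathbb R^m$ of their messages is continuous in $s$. By the Borsuk–Ulam theorem, some $s$ on the boundary of $[-1,1]^J$ satisfies $\Phi(s)=\Phi(-s)$. After exchanging $s$ and $-s$ if necessary, $s_\ell=1$ for some $\ell$.

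Give RES 1 the battery $(N,\rho N,\rho,1)$, whose feasible set is the box $[-1,\rho]^N$. Give it the load $w_1=-d$, where

$$d=tc_\ell+z_\ell(\mathbf e_0-\mathbf e_{N-1}),\qquad t>0,$$

and $\mathbf e_j$ denotes a unit vector. This $d$ has zero sum, so it is the target in (2).

Since all inputs are bounded, $\|d-y\|^2=\|d\|^2-2t\,c_\ell^Ty+O(1)$ as $t\to\infty$. At every accumulation point of minimizers of (2), each $u_i$ therefore maximizes $c_\ell^Tu_i$. By (10) and compactness, the minimizers for the network $\pm s$ satisfy, uniformly,

$$\sum_{i\ge2}u_i^\sharp(0)\to z_\ell\pm\Delta.$$

Because RES 1 has a box as its feasible set, $u_1^\sharp(0)$ is the projection of $z_\ell-\sum_{i\ge2}u_i^\sharp(0)$ onto $[-1,\rho]$. Hence $u_1^\sharp(0)\to\mp\Delta$.

In the two networks, RES 1 has the same data and the messages have the same sum. It thus makes the same move in both. Letting $t\to\infty$ gives $\tau\ge\Delta$, a contradiction. ■

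**Remark IV.5.** *Continuity prevents many real numbers from being encoded in one. Without it, the same proof shows that $\Phi$ must be injective on $\{-1,1\}^J$. The sum of the messages must then still carry at least $J$ bits.*

### D. Publicly Known Loads

In the preceding proof, a private load selects the pattern. The algorithm of [1] can collect the loads during its initialization, so one might hope that announcing them first would shorten the messages. For unrestricted batteries it does not, provided that the central entity has to learn the optimal aggregate input.

**Theorem IV.6.** *Let $R=(0,\infty)$, $N\ge N_0$, and $\mathcal I\ge20$. There are fixed loads with the following property. If the maps $\xi_i\mapsto\varphi_i(\xi_i)\in\mathbb R^m$ are continuous and $\sum_i\varphi_i(\xi_i)$ determines $y^\sharp(0)$ for every network with these loads, then $m\ge J=\Omega(\min\{\mathcal I,N^6\})$.*

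*Proof:* We let eight private batteries select the pattern.

**Step 1: an optimality condition.** Each $U(\xi)$ is a generalized polymatroid [7, Lemma 1]. The greedy theorem for such sets [11] states that

$$\max_u r^Tu=\int_0^\infty\Big(\max_uu(\{r>t\})-\min_uu(\{r<-t\})\Big)\,dt,$$

with all extrema taken over $U(\xi)$. For any $u$, the value $r^Tu$ is the same integral without the extrema. Hence every maximizer satisfies $u(\{r>0\})=f_\xi(\{r>0\})$.

Take $r=d-y^\sharp$, $S^+=\{r>0\}$, and $f=\sum_if_{\xi_i}$. Since $y^\sharp$ maximizes $r^Ty$ over $Z$, every set $S$ satisfies

$$f(S)-d(S)\ge-r(S)\ge-r(S^+)=f(S^+)-d(S^+).$$

Thus $S^+$ minimizes $f-d$.

**Step 2: steering the runs.** Here $L=M(1,3,2,2,3,1,4,7)$. For $k\le7$, let $t_k^\circ=L_1+\dots+L_k$, and call $\{j:|j-t_k^\circ|\le8\varepsilon N\}$ the $k$th window. The windows are disjoint, and all sets $S_\ell$ agree outside them.

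Call $S$ *regular* if $S\setminus\{0\}$ agrees with the sets $S_\ell$ outside the windows and consists of four intervals. A regular set is specified by $[0\in S]$ and by the last steps $t=(t_1,\dots,t_7)$ of its first seven runs. Its run lengths $n_j$ satisfy $|n_j-L_j|<M/2-1$.

For $k\le7$, put $\tau_k=L_k+M/2$. Steering battery $k$ is $(\tau_k,0,\tau_k,1)$ for odd $k$ and $(0,\tau_k,1,\tau_k)$ for even $k$. The first kind refills in one step, and the second kind empties in one step. On regular sets, their functions $f_\xi$ are respectively

$$\sum_{j\text{ odd}}\min\{n_j,\tau_k\}+[0\notin S],\qquad\sum_{j\text{ even}}\min\{n_j,\tau_k\}+[0\in S].$$

Up to a constant, these equal $F_k(t)+(-1)^k[0\in S]$, where $F_k$ is the sum of those $n_j$ with $j\equiv k\pmod 2$ and $L_j\le L_k$. Nominal lengths of the same parity are distinct, so $F_1,\dots,F_7$ are linearly independent linear forms in $t$.

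Each $t_k$ varies within its own window. For $\vartheta>0$ there is therefore a vector $g$, supported on the windows, such that on regular sets

$$g(S)=\sum_kF_k(t)-\vartheta\|t-t^\circ\|^2+\text{const}.$$

Let $t^\ell$ be the vector $t$ of the set $S_\ell$. By the independence of the $F_k$, we can fix $\vartheta$ so small that every pattern $\ell$ has weights $\omega^\ell\in[\frac12,2]^7$ with

$$\sum_k\omega_k^\ell F_k(t)-g(S)=\vartheta\|t-t^\ell\|^2+\text{const}.\tag{11}$$

**Step 3: the loads.** Choose a zero-sum vector $\bar c$ that vanishes at step $0$ and on the windows, and elsewhere has the common sign of the vectors $c_\ell$. Put

$$d=Q^3\bar c+Qg+Q^2\mathbf e_0,$$

and correct $d(N-1)$ by $O(Q^2)$ so that $d$ has zero sum. The number $Q$ is taken sufficiently large, uniformly over all patterns and all $s\in[-1,1]^J$. This fixes the loads before the protocol is chosen.

**Step 4: two indistinguishable networks.** Suppose that $m<J$. Let $\mathcal I-8$ RESs form the test network. As before, choose $s$ and $\ell$ with $\Phi(s)=\Phi(-s)$ and $s_\ell=1$. To both networks add the seven steering batteries, scaled by $Q\omega_k^\ell$, and the battery

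$$(Q^2-\beta,\ Q^2+\beta,\ 2Q^2,\ 2Q^2),\qquad\beta=-z_\ell-Q\sum_k(-1)^k\omega_k^\ell.$$

The last battery contributes $2Q^2\nu(S)+(Q^2+\beta)[0\in S]$ to $f(S)$, where $\nu(S)$ counts the maximal intervals of $S$ that do not contain $0$.

Let $S$ minimize $f-d$. The terms of order $Q^3$ force $S\setminus\{0\}$ to agree with $S_\ell$ outside the windows. On such sets,

$$f(S)-d(S)=\text{const}+2Q^2\nu(S)+O(Q),$$

so $S$ is regular. On regular sets, (11) gives

$$f(S)-d(S)=\text{const}+Q\vartheta\|t-t^\ell\|^2+f_{\rm test}(S)-z_\ell[0\in S],$$

where the contribution $f_{\rm test}$ of the test network is bounded independently of $Q$. Hence $S$ is $S_\ell$ or $S_\ell\cup\{0\}$.

By Lemma IV.1 and (6), adding step $0$ to $S_\ell$ changes $f-d$ by $\pm\Delta$ in the network $\pm s$. Step 1 now gives $y^\sharp(0)\ge d(0)$ for $s$ and $y^\sharp(0)<d(0)$ for $-s$. The messages have the same sum in both networks, which is a contradiction. ■

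### E. Comparison to Other Aggregation Methods

*a) Exact descriptions:* The closest earlier work is [7]. It covers time-varying limits, but its description either stores exponentially many numbers or retains the individual devices. Its succinct special cases exclude energy-limited devices that both charge and discharge, as do the capacity curves of [2] and the permutahedra of [3], [4]. Theorems III.2 and IV.3 treat these devices under time-invariant limits. To our knowledge, neither an exact polynomial-size summary independent of $\mathcal I$ nor a matching lower bound was known for them.

*b) Approximate descriptions:* Weighted sums of a few virtual batteries were proposed in [5] as inner approximations. Our results determine how many time-invariant virtual batteries make such a model exact for the networks considered here. Giving each virtual battery $4N$ time-varying limits helps by at most a factor of order $N$, since the dimension argument of Theorem IV.3 then requires at least $J/(4N)$ of them.

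*c) Communication bounds:* Measuring communication by the dimension of real-valued messages is a classical idea; see [12]. The topological and semialgebraic tools used above are also standard. The new ingredient is the family (5) with its dual system (6).

## V. A Worked Case

When the charging and discharging limits are equal, the catalogue is small and explicit. In the plane $p=q=1$, the forms (3) change sign only across lines on which $a$, $b$, or $a+b$ is an integer. Lemma III.1 therefore applies, for every $N$, to the cone over each triangle cut out by these lines.

Suppose that every battery can be charged from empty within $n$ steps. The catalogue then consists of the $(n+1)(n+2)/2$ batteries $(\alpha,\beta,1,1)$ with $\alpha,\beta\in\mathbb N_0$ and $\alpha+\beta\le n$. The weights of a battery are $p$ times the barycentric coordinates of $(a/p,b/p)$ in its triangle.

The case study in [1] uses $T=0.5$ h, $C_i=2$ kWh, limits of $\pm0.3$ kW, and $x_i(0)=0.5$ kWh. For this battery, (4) reads

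$$U(1,\,3,\,0.3,\,0.3)=0.2\,U(3,10,1,1)+0.1\,U(4,10,1,1).$$

The choice $n=14$ gives $120$ virtual batteries. They cover every state of charge of every battery with equal limits and a duration of at most seven hours.

For a one-day horizon, $N=48$, Algorithm 1 thus finds an exact minimizer from a sum of $168$ numbers, for any number of RESs. An RES transmits this many numbers in three and a half iterations of the algorithm of [1].

## VI. Conclusion

For lossless batteries with time-invariant limits, the iteration in [1] can be replaced by one exchange of summed messages whose length does not depend on the size of the network. For continuous messages and large networks, the optimal length is $\Theta(N^6)$. It falls to $\Theta(N^4)$ for a common irrational ratio of the power limits, and to $\Theta(N^2)$ for a common rational ratio. The same orders give the worst-case number of virtual batteries in an exact aggregate model.

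The lower bounds are asymptotic in $N$, and their constants have not been optimized. They concern exact or highly accurate solutions and do not exclude much smaller approximate models. It remains open how quickly the required message length decreases when two or more rounds are allowed.
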